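# Infinite Kernel Learning: A Square-Root Law for Spectral Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal eigenvalue proportion (PEP) is used to bound the risk of a kernel predictor by $\frac{k}{k-1}$ times its empirical risk plus a remainder. Existing spectral bounds charge $kt/n$ for the $t$ principal eigenvalues, where $n$ is the sample size. We show that the charge grows only with the square root of $t$. For a bounded kernel, a ball of fixed radius and a bounded nonnegative Lipschitz loss, the remainder is $O(\sqrt{\tau_t/n}+k\sqrt{t\log n}/n)$, where $\tau_t$ is the sum of the remaining eigenvalues. For eigenvalues $j^{-\alpha}$ and fixed $k$, this improves the local Rademacher rate $n^{-1+1/(\alpha+1)}$ to $n^{-1+1/(2\alpha)}$, up to a logarithmic factor. The bound extends to all mixtures of an infinite set of basic kernels simultaneously, at the cost of an entropy factor that is logarithmic in $n$ for Gaussian kernels. It also holds with the empirical PEP of the learned kernel. For a fixed kernel, a worst-case lower bound matches it up to constants when $k\ge16$, $t\ge\log n$ and $k^2t\le cn^{0.9}$. The lower bound also shows that the $O(\log(n)/n)$ rate stated by Liu et al. (2017) does not hold in general.

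## Introduction

The accuracy of a kernel method depends on its kernel, and a natural way to choose the kernel is to minimize a generalization bound. Such a bound should reflect the spectrum accurately. It should also remain valid when the kernel is selected from the training data.

Liu et al. (2017) proposed the principal eigenvalue proportion $\beta(K,t)$ for this purpose. For a mixture $K=\int K_\theta\,\mathrm dp(\theta)$, their main theorem states that, with high probability, every $f$ in a ball of the associated Hilbert space satisfies

$$R(f)\le\frac{k}{k-1}\hat R(f)+O\Big(\frac{k\int(1-\beta(K_\theta,t))\,\mathrm dp(\theta)}{n}+\frac{kt}{n}\Big).\tag{1}$$

It turns out that neither term of (1) has the right order. The first is too small, and the inequality fails for the hinge loss. The second, which agrees with local Rademacher theory, is unnecessarily large once $t\gg\log n$.

In this paper, we determine the remainder for bounded kernels and bounded nonnegative Lipschitz losses. Write $\tau_t$ for the sum of the eigenvalues after the $t$-th.

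- For a fixed kernel, the remainder is $O(\sqrt{\tau_t/n}+k\sqrt{t\log n}/n)$ (Theorem 1). No smoothness, convexity or noise condition is needed.
- Simultaneously for all mixtures, it is $O(\sqrt{H\tau_t/n}+kH\sqrt{t\log n}/n)$, where $H$ is an entropy of the set of basic kernels (Theorem 2). The basic kernels may be arbitrarily correlated.
- Both bounds hold with the eigenvalues of the kernel matrix (Theorem 3).
- In the ranges given in Theorem 4 and after it, the first bound is worst-case optimal up to a constant, and the second up to a factor $\sqrt{\log n}$.

### Related Work

**Measures of Generalization Error** The local Rademacher fixed point of a kernel ball has order $\min_t(t/n+\sqrt{\tau_t/n})$ (Mendelson 2003; Bartlett, Bousquet, and Mendelson 2005). For VC-subgraph classes, relative deviation bounds are likewise linear in the dimension (Panchenko 2002; see Portier 2026 for a recent version).

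The closest earlier work in technique is that of Srebro, Sridharan, and Tewari (2010). They obtained remainders of order $1/n$, up to logarithms, for *smooth* losses, by controlling the class of small losses through sup-norm covers of the predictors. Lecué and Mendelson (2012) used sup-norm chaining for $L_q$ losses with $q\ge2$, and Reeve and Kabán (2020) treated self-bounding Lipschitz losses. Srebro, Sridharan, and Tewari also showed that the absolute loss has rate $1/\sqrt n$ in infinite dimension even at zero risk, which already conflicts with (1). We take the use of sup-norm covers from these papers. Our new step is a comparison inequality that applies them to a non-smooth loss on the principal eigenspace, while the remaining directions are measured in the Euclidean norm.

**Infinite Kernel Learning** Learning over the convex hull of a continuum of kernels was studied by Micchelli and Pontil (2005). The general uniform bounds for learned kernels have order $1/\sqrt n$ (Srebro and Ben-David 2006; Ying and Campbell 2009; Cortes, Mohri, and Rostamizadeh 2010). Spectral bounds are available for finitely many kernels under uncorrelatedness or incoherence assumptions (Koltchinskii and Yuan 2010; Kloft and Blanchard 2012; Suzuki and Sugiyama 2013). Cortes, Kloft, and Mohri (2013) based algorithms on the eigenvalue tail. For a single kernel, these spectral analyses give the fixed point above.

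## Notations and Preliminaries

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge8$, be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\mathcal Y$. Let $K_\theta$, $\theta\in\Omega$, be kernels with $K_\theta(\mathbf x,\mathbf x)\le\kappa$, and let

$$\mathcal K^{\rm infinite}=\Big\{K_p=\int_\Omega K_\theta\,\mathrm dp(\theta):p\text{ is a probability measure on }\Omega\Big\}.$$

For a kernel $K$ with feature map $\Phi_K$, put $\mathcal H_K=\{\langle\mathbf w,\Phi_K(\cdot)\rangle:\|\mathbf w\|\le\Delta\}$. We assume that feature spaces are separable, and make the usual measurability assumptions on kernels and suprema.

The loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ is $L$-Lipschitz in its first argument. We fix $M\ge L\Delta\sqrt\kappa$ such that $\ell(a,y)\le M$ whenever $|a|\le\Delta\sqrt\kappa$. For the hinge loss, $L=1$ and $M=1+\Delta\sqrt\kappa$. The $\epsilon$-insensitive loss with bounded labels is also covered. The risk and the empirical risk are

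$$R(f)=\mathbb E\,\ell(f(\mathbf x),y),\qquad\hat R(f)=\frac1n\sum_{i=1}^n\ell(f(\mathbf x_i),y_i).$$

These assumptions hold throughout. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. For $\delta\in(0,1/2]$ we write $u=\log\frac{\log n}{\delta}$.

## Generalization Bounds

This section states the bounds. Their proofs are in the Appendix.

### Principal Eigenvalue Proportion (PEP)

**Definition 1** (PEP and empirical PEP; Liu et al. 2017). *Let $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(P_{\mathcal X})$, with sum $\operatorname{tr}(K)$. The PEP is $\beta(K,t)=\sum_{j\le t}\lambda_j(K)/\operatorname{tr}(K)$, and we write*

$$\tau_t(K)=\sum_{j>t}\lambda_j(K)=\operatorname{tr}(K)\,(1-\beta(K,t)).$$

*The quantities $\hat\beta(K,t)$ and $\hat\tau_t(K)$ are defined in the same way from the matrix $[\frac1nK(\mathbf x_i,\mathbf x_j)]_{i,j=1}^n$.*

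Thus $\tau_t\le\kappa(1-\beta)$ and $\hat\tau_t\le\kappa(1-\hat\beta)$. To treat a learned kernel, we also measure the size of the set of basic kernels.

**Definition 2** (Entropy). *Let $m_n$ be the least $m$ with the following property: on any $2n$ points there are $m$ basic kernels such that the Gram matrix of every $K_\theta$ is entrywise within $\kappa/(2n)^2$ of one of theirs. Put $H=\log(2nm_n)$.*

For $m$ basic kernels, $H\le\log(2nm)$. For basic kernels of pseudo-dimension $q\ge1$, $H=O(q\log n)$ (Srebro and Ben-David 2006). For the Gaussian kernels $e^{-\theta\|\mathbf x-\mathbf x'\|^2}$, $\theta>0$, we have $H=O(\log n)$ in every input dimension. Indeed, all entries are nonincreasing in $\theta$, so two Gram matrices differ entrywise by at most the difference of their entry sums. This gives $m_n\le(2n)^4+1$.

### Generalization Bounds with PEP

**Theorem 1.** *Fix $K\in\mathcal K^{\rm infinite}$. With probability at least $1-\delta$, for all $k>1$, all integers $t\ge1$ and all $f\in\mathcal H_K$,*

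$$R(f)\le\frac k{k-1}\hat R(f)+CL\Delta\left(\sqrt{\frac{\tau_t(K)}n}+\frac{k\sqrt{\kappa t\log n}}n\right)+\frac{CkMu}n.$$

The next theorem allows the mixture to depend on the sample.

**Theorem 2.** *With probability at least $1-\delta$, for all $K\in\mathcal K^{\rm infinite}$, all $k>1$, all integers $t\ge1$ and all $f\in\mathcal H_K$,*

$$R(f)\le\frac k{k-1}\hat R(f)+CL\Delta\left(\sqrt{\frac{H\tau_t(K)}n}+\frac{kH\sqrt{\kappa t\log n}}n\right)+\frac{CkMu}n.$$

Only the entropy of the basic kernels enters. Their convex hull may have infinite pseudo-dimension.

**Traditional Generalization Error Bounds** Regard $L,\Delta,\kappa,M,\delta$ and $k$ as constants. The table compares the remainder of Theorem 1 with the local Rademacher fixed point. Global Rademacher bounds give $1/\sqrt n$ in every row.

| Spectrum | Local Rademacher fixed point | Theorem 1 |
|---|---|---|
| rank $t\le\sqrt n$ | $t/n$ | $\sqrt{t\log n}/n$ |
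| $\lambda_j\le j^{-\alpha}$, $\alpha>1$ | $n^{-1+1/(\alpha+1)}$ | $n^{-1+1/(2\alpha)}(\log n)^{(\alpha-1)/(2\alpha)}$ |
| $\lambda_j\le e^{-j^{1/q}}$, $q\ge1$ | $(\log n)^q/n$ | $(\log n)^{(q+1)/2}/n$ |

The second row uses $t\asymp(n/\log n)^{1/\alpha}$, and the gain is polynomial for every $\alpha>1$. For example, $n^{-2/3}$ becomes $n^{-3/4}(\log n)^{1/4}$ at $\alpha=2$. When $H=O(\log n)$, Theorem 2 gives the same powers of $n$ for a learned kernel. For rank $t\le\log n$ there is no gain.

The comparison concerns bounds with leading factor $k/(k-1)$. We do not improve exact excess risk rates when the best risk is bounded away from zero. The gain is for predictors of small risk. For $\lambda_j\le j^{-\alpha}$, the choices $k=\max\{2,\hat R(f)^{\alpha/(2\alpha-1)}\sqrt n\}$ and $t=\lceil(n/k^2)^{1/\alpha}\rceil$ give, up to logarithmic factors,

$$R(f)-\hat R(f)\lesssim\frac{\hat R(f)^{(\alpha-1)/(2\alpha-1)}}{\sqrt n}+n^{-1+1/(2\alpha)}.$$

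Theorems 1 and 2 use the PEP of the mixture, whereas (1) averages the PEP of the basic kernels. The average can be used for sparse mixtures and for Gaussian kernels.

**Corollary 1.** *On the event of Theorem 2, for every $p$ with at most $J$ atoms, all $k>1$, all $t\ge1$ and all $f\in\mathcal H_{K_p}$,*

$$R(f)\le\frac k{k-1}\hat R(f)+CL\Delta\sqrt\kappa\left(\sqrt{\frac{H\int(1-\beta(K_\theta,t))\,\mathrm dp(\theta)}n}+\frac{kH\sqrt{Jt\log n}}n\right)+\frac{CkMu}n.$$

*For Gaussian kernels with $\Omega=[\theta_0,\theta_1]\subset(0,\infty)$, this holds for every probability measure $p$, with $J=C\log(2\theta_1/\theta_0)\log n$.*

### Generalization Bounds with Empirical PEP

The population spectrum is unknown, but the kernel matrix can replace it, even when the kernel is learned from the same sample.

**Theorem 3.** *Theorems 1 and 2 hold with $\tau_t(K)$ replaced by $\min\{\tau_t(K),\hat\tau_t(K)\}$.*

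### Lower Bounds

Take the hinge loss, $\kappa=1$ and $\Delta=3$. For a distribution and a set of basic kernels, define

$$\mathcal E(k,t,\tau)=\mathbb E\sup\Big\{R(f)-\frac k{k-1}\hat R(f):K\in\mathcal K^{\rm infinite},\ \tau_t(K)\le\tau,\ f\in\mathcal H_K\Big\}.$$

**Theorem 4.** *Let $k\ge16$, $t\ge2$ and $\tau\in[0,1]$.*

*(i) If $k^2t\le cn$, there are a distribution and a single kernel for which*

$$\mathcal E(k,t,\tau)\ge c\left(\sqrt{\frac\tau n}+\frac kn\sqrt{t\min\Big\{t,\log\frac n{k^2t}\Big\}}\right).$$

*(ii) For every integer $b\ge1$ with $k^2tb\le n$, there are a distribution and at most $n2^b$ basic kernels of rank one for which*

$$\mathcal E(k,t,\tau)\ge c\left(\sqrt{\frac{b\tau}n}+\frac{kb\sqrt t}n\right).$$

Integrating Theorem 1 over $\delta$ gives $\mathcal E\le C(\sqrt{\tau/n}+k\sqrt{t\log n}/n)$ for a single kernel. By (i), this is optimal up to a constant when $k\ge16$, $t\ge\log n$ and $k^2t\le cn^{0.9}$. In (ii), $H\le4b$ whenever $b\ge\log n$. In that range the tail term of Theorem 2 is optimal up to a constant, and its principal term is optimal up to $\sqrt{\log n}$. The construction also shows that the exponent $-1+1/(2\alpha)$ in the table cannot be improved.

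The case $b=1$, $k=16$, $t=2$, $\tau=1$ of the construction refutes (1). It gives one mixture of rank-one kernels, chosen independently of the sample, whose expected gap is at least $c/\sqrt n$. Every basic kernel has $\beta(K_\theta,t)=1$. The constants in (1) depend only on $L,\Delta,\kappa,M$ and, linearly, on $\log(1/\delta)$, so (1) would give an expected gap $O(1/n)$. The example also shows that the averaged PEP needs some restriction on the mixture, as in Corollary 1.

## Kernel Learning Algorithms

Theorem 3 leads to a learning rule for finite and infinite sets of kernels alike. With the constant of that theorem, put

$$\operatorname{pen}(t,\tau)=CL\Delta\Big(\sqrt{H\tau/n}+kH\sqrt{\kappa t\log n}/n\Big).$$

Fix $k>1$. Let $(\hat K,\hat t,\hat f)$ minimize, to within $M/n$,

$$\frac k{k-1}\hat R(f)+\operatorname{pen}(t,\hat\tau_t(K))\qquad\text{over }K\in\mathcal K^{\rm infinite},\ t\ge1,\ f\in\mathcal H_K.$$

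**Corollary 2.** *This rule satisfies*

$$\mathbb ER(\hat f)\le\inf_{K,\,t,\,f\in\mathcal H_K}\Big\{\frac k{k-1}R(f)+\operatorname{pen}(t,\tau_t(K))\Big\}+\frac{CkM\log\log n}n.$$

The rule therefore adapts to the best mixture and its unknown spectrum. This is a statistical guarantee. The objective is not convex, and we make no claim about the cost of minimizing it.

## Conclusion

For bounded kernels and bounded nonnegative Lipschitz losses, the $t$ principal eigenvalues contribute $k\sqrt{t\log n}/n$ to a multiplicative generalization bound, and the remaining ones contribute $\sqrt{\tau_t/n}$. Both terms are necessary in the range identified after Theorem 4. At the cost of the entropy of the basic kernels, the bound holds over their whole convex hull and can be evaluated from the learned kernel matrix.

## Appendix: Proofs

### Setting

For the upper bounds, we rescale so that $L=\Delta=\kappa=1$ and $M\ge1$. We replace $\ell$ by $\min\{\ell,M\}$, which does not change the losses of the functions considered.

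Fix $N=2n$ labeled points. For $v\in\mathbb R^N$, let

$$\varphi(v)=(\ell(v_i,y_i))_{i\le N},\qquad\Lambda(v)=\sum_{i\le N}\varphi(v)_i.$$

Let $G_1,\dots,G_m$ be positive semidefinite $N\times N$ matrices with diagonal entries at most $1$. For a probability vector $p$, put $G_p=\sum_jp_jG_j$. Write $\mathcal B(G)=\{G^{1/2}w:\|w\|_2\le1\}$. We treat two cases together:

- Case I (fixed kernel): $m=1$, and we put $h=1$.
- Case II (learned kernel): $m\le m_n$, and we put $h=H$.

For $k>1$, define

$$\mu=192k^2h\log N,\qquad D(G)=\operatorname{tr}\,G(G+\mu)^{-1}.$$

In both cases $\mu\ge192\log(Nm)$. The function $D$ is monotone and concave on positive semidefinite matrices. For $G,E\succeq0$ it satisfies

$$D(G+E)\le D(G)+\frac{\operatorname{tr}E}\mu,\qquad D(G)\le t+\frac1\mu\sum_{j>t}\lambda_j(G).\tag{2}$$

For an integer $d\ge1$, put

$$V_d=\bigcup\{\mathcal B(G_p):D(G_p)\le d\},\qquad W=\sqrt{h\mu d}.$$

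For bounded $T\subset\mathbb R^N$, let $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. Let $\mathcal N(T,r)$ be the least number of sets of $\ell_\infty$-diameter at most $r$ that cover $T$, and let

$$\Gamma(T)=\int_0^\infty\sqrt{\frac{\log\mathcal N(T,r)}r}\,\mathrm dr.$$

Empty sets satisfy all the bounds below trivially and are ignored.

### A Comparison Inequality

The first lemma is the source of the square root.

**Lemma 1.** *Let $T_1,T_2\subset\mathbb R^N$ be bounded, and let $\lambda>0$. Then*

$$w\big(\{\varphi(v):v\in T_1+T_2,\ \Lambda(v)\le\lambda\}\big)\le C\big(\sqrt\lambda\,\Gamma(T_1)+w(T_2)\big).$$

*Proof.* Let $a=\varphi(z+e)$ and $a'=\varphi(z'+e')$ belong to the set, with $z,z'\in T_1$ and $e,e'\in T_2$. Put $r=\|z-z'\|_\infty$, so that $|a_i-a_i'|\le r+|e_i-e_i'|$.

If $|e_i-e_i'|\le r$, then nonnegativity of the loss gives $(a_i-a_i')^2\le2r(a_i+a_i')$. Otherwise $(a_i-a_i')^2\le4(e_i-e_i')^2$. Summing over $i$ gives

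$$\|a-a'\|_2\le2\sqrt\lambda\,\|z-z'\|_\infty^{1/2}+2\|e-e'\|_2.\tag{3}$$

Recall that $\gamma_2(T,\rho)=\inf\sup_{v\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}_\rho A_j(v)$. The infimum is over increasing sequences of partitions with one cell at level $0$ and at most $2^{2^j}$ cells at level $j$, and $A_j(v)$ is the cell containing $v$. We use three facts from Talagrand (2014, Chapter 2):

- The expected supremum of a centered Gaussian process whose canonical distance is at most $\rho$ is at most $C\gamma_2(T,\rho)$.
- The functional $\gamma_2$ is at most a constant times Dudley's entropy integral.
- The majorizing measure theorem gives $\gamma_2(T,\|\cdot\|_2)\le Cw(T)$.

Index the process $\langle g,\varphi(z+e)\rangle$ by the admissible pairs $(z,e)$. At level $j\ge1$, partition the pairs by the product of level-$(j-1)$ partitions of $T_1$ and $T_2$. By (3), the expected supremum is at most

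$$C\sqrt\lambda\,\gamma_2(T_1,\|\cdot\|_\infty^{1/2})+C\gamma_2(T_2,\|\cdot\|_2).$$

Dudley's integral for the metric $\|\cdot\|_\infty^{1/2}$ is $\int_0^\infty\sqrt{\log\mathcal N(T_1,\varepsilon^2)}\,\mathrm d\varepsilon=\Gamma(T_1)/2$. The lemma follows. ∎

### Decomposing the Hypothesis Class

The next lemma uses the mistake-bound method of Zhang (2002).

**Lemma 2.** *For every $r>0$, $\log\mathcal N\big(\bigcup_p\mathcal B(G_p),r\big)\le C\log(em)\log N/r^2$.*

*Proof.* Put $q=2+\log m$. Give $(\mathbb R^N)^m$ the norm $\|z\|=(\sum_j\|z_j\|_2^q)^{1/q}$, and let $F(z)=\|z\|^2/2$. By Kakade, Shalev-Shwartz, and Tewari (2012),

$$F(z+z')\le F(z)+\langle\nabla F(z),z'\rangle+\tfrac q2\|z'\|^2.$$

Let $\Phi_i$ have the $i$-th row of $G_j^{1/2}$ as its $j$-th block. Then $\|\Phi_i\|\le m^{1/q}\le e$.

Every $v\in\mathcal B(G_p)$ equals $\sum_j\sqrt{p_j}G_j^{1/2}w_j'$ with $\sum_j\|w_j'\|_2^2\le1$. Hence $v_i=\langle w,\Phi_i\rangle$, where $w_j=\sqrt{p_j}w_j'$ and $\sum_j\|w_j\|_2\le1$. In particular, $F(z)-\langle w,z\rangle\ge\|z\|^2/2-\|z\|\ge-1/2$.

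Start from $z=0$. While some $i$ has $|v_i-\langle\nabla F(z),\Phi_i\rangle|>r$, add $\pm r\Phi_i/(qe^2)$ to $z$, with the sign of $v_i-\langle\nabla F(z),\Phi_i\rangle$. Each step lowers $F(z)-\langle w,z\rangle$ by at least $r^2/(2qe^2)$. So there are at most $qe^2/r^2$ steps, and at most $(2N+1)^{qe^2/r^2}$ possible final values of $z$. Vectors $v$ with the same final value are within $2r$ of each other in $\ell_\infty$. ∎

**Lemma 3.** *There are bounded sets $T_1,T_2$ with $V_d\subset T_1+T_2$, $\Gamma(T_1)^2\le CW/k$ and $w(T_2)\le CW$.*

*Proof.* Put $r_0=\sqrt{(\log N)/d}$, and note that $W/k=h\sqrt{192\,d\log N}$.

*Case I.* We may assume $D(G_1)\le d$. Then at most $2d$ eigenvalues of $G_1$ exceed $\mu$, and the others sum to at most $2\mu d$. Let $T_1$ and $T_2$ be the projections of $\mathcal B(G_1)$ onto the two corresponding spectral subspaces. Then $w(T_2)\le\sqrt{2\mu d}$.

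Since $T_1\subset\mathcal B(G_1)$, Lemma 2 gives $\log\mathcal N(T_1,r)\le C\log N/r^2$. For $r<r_0$, subdivide a cover at scale $r_0$ by the volume bound in dimension at most $2d$. This gives $\log\mathcal N(T_1,r)\le Cd+2d\log(5r_0/r)$. Splitting the integral at $r_0$, we get

$$\Gamma(T_1)\le C\sqrt{dr_0}+C\sqrt{(\log N)/r_0}\le C(d\log N)^{1/4}.$$

*Case II.* The principal eigenspace now varies with $p$. We replace it by the span of a few *atoms*, by which we mean the $mN$ columns of the matrices $G_j^{1/2}$. Projection onto a few columns was used for the Lasso by Dalalyan, Hebiri, and Lederer (2017). We select the columns by determinantal sampling, using a known identity (see Dereziński, Khanna, and Mahoney 2020), which we rederive.

Fix $p$ with $D(G_p)\le d$, and $v\in\mathcal B(G_p)$. Let $Y=[\sqrt{p_1}G_1^{1/2},\dots,\sqrt{p_m}G_m^{1/2}]$, so that $YY^{\mathrm T}=G_p$. Draw a set $A$ of columns with probability proportional to $\mu^{-|A|}\det(Y_A^{\mathrm T}Y_A)$. These weights sum to $\det(\mathrm{Id}+G_p/\mu)$. Let $Q_A$ be the orthogonal projection onto the complement of the span of the atoms in $A$.

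Append a column $z$ to $Y$. By the base-times-height formula for Gram determinants, the sum of the weights is multiplied by $1+\mathbb E\|Q_Az\|_2^2/\mu$. By the matrix determinant lemma, it is multiplied by $1+z^{\mathrm T}(G_p+\mu)^{-1}z$. Hence $\mathbb EQ_A=\mu(G_p+\mu)^{-1}$. The selected columns are linearly independent almost surely, so

$$\mathbb E|A|=D(G_p)\le d,\qquad\mathbb E\operatorname{tr}(Q_AG_p)\le\mu d,\qquad\mathbb E\|Q_Av\|_2^2\le\mu.$$

By Markov's inequality, some $A$ satisfies

$$|A|\le4d,\qquad\operatorname{tr}(Q_AG_p)\le4\mu d,\qquad\|Q_Av\|_2^2\le4\mu.\tag{4}$$

For each $A$, let $E_A$ be the set of all $Q_Av$ with $v\in\mathcal B(G_p)$ and $(A,p,v)$ satisfying (4). Put $X_j=g^{\mathrm T}Q_AG_jQ_Ag/\operatorname{tr}(Q_AG_j)$, with $0/0=0$. Each nonzero $X_j$ is a convex combination of $\chi_1^2$ variables. Hence $\mathbb Ee^{X_j/4}\le\sqrt2$, and $\mathbb E\max_jX_j\le4\log(2m)$. On $E_A$,

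$$\langle g,Q_Av\rangle^2\le g^{\mathrm T}Q_AG_pQ_Ag\le4\mu d\max_jX_j.$$

It follows that $w(E_A)\le CW$.

There are at most $(mN+1)^{4d}\le e^{CdH}$ sets $A$, and each $E_A$ lies in the Euclidean ball of radius $2\sqrt\mu$. By Gaussian concentration, their union $E$ satisfies

$$w(E)\le\max_Aw(E_A)+C\sqrt{\mu dH}\le CW.$$

For each $A$, take an $N^{-1/2}$-net of the Euclidean ball of radius $\sqrt N$ in the span of its atoms, with at most $(1+2N)^{4d}$ points. Every $v\in V_d$ has $\|v\|_2\le\sqrt N$. Label $v$ by a set $A$ satisfying (4) and by a net point nearest to $v-Q_Av$. Let $T_1\subset V_d$ contain one vector with each label that occurs. Two vectors with the same label differ by an element of

$$T_2=E-E+\{z:\|z\|_2\le2N^{-1/2}\}.$$

Thus $V_d\subset T_1+T_2$, and $w(T_2)\le2w(E)+2\le CW$.

Finally, $\log|T_1|\le CdH$. Together with Lemma 2, this gives $\log\mathcal N(T_1,r)\le CH\min\{d,(\log N)/r^2\}$. Splitting the integral at $r_0$ yields $\Gamma(T_1)\le C\sqrt H(d\log N)^{1/4}$. ∎

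### Random Splits

Let $I$ contain one index from each pair $\{i,i+n\}$, chosen by independent fair signs $\sigma_i$. Put

$$X(v)=\sum_{i\notin I}\varphi(v)_i-\sum_{i\in I}\varphi(v)_i=\sum_{i\le n}\sigma_i\big(\varphi(v)_{i+n}-\varphi(v)_i\big).$$

**Lemma 4.** *Let $s\ge1$. With probability at least $1-e^{-s}$, every $v\in V_d$ satisfies*

$$X(v)\le\frac{\Lambda(v)}{8k}+C(W+kMs).$$

*Proof.* For $j\ge0$, let $\Lambda_j=2^jC_1k(W+kMs)$, where $C_1$ is a large absolute constant. Let $Z_j=\sup\{X(v):v\in V_d,\ \Lambda(v)\le\Lambda_j\}$. Rademacher averages are at most a constant times Gaussian averages, so Lemmas 1 and 3 give

$$\mathbb EZ_j\le C\big(\sqrt{\Lambda_jW/k}+W\big)\le\frac{\Lambda_j}{32k}.$$

A convex $a$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $e^{-x^2/(8a^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 6.10). The function $Z_j$ is convex and $\sqrt{M\Lambda_j}$-Lipschitz in $\sigma$. Therefore

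$$\Pr\Big(Z_j>\frac{\Lambda_j}{16k}\Big)\le\exp\Big(-\frac{\Lambda_j}{8192k^2M}\Big)\le e^{-2^{j+1}s}.$$

These probabilities sum to at most $e^{-s}$. Given $v$, take the least $j$ with $\Lambda(v)\le\Lambda_j$, and use $\Lambda_j\le2\Lambda(v)+\Lambda_0$. ∎

Next we bound $D(G_p)$ by its value on half of the points, for all $p$ at once. Write $G[I]$ for the principal submatrix on $I$. The proof samples basic kernels by a version of ridge leverage scores (Alaoui and Mahoney 2015; Bach 2017).

**Lemma 5.** *Let $s\ge1$. With probability at least $1-2e^{-s}$, every $p$ satisfies*

$$D(G_p)\le32\min\{D(G_p[I]),D(G_p[I^c])\}+2+64s/\mu.$$

*Proof.* By symmetry, it suffices to treat $I$ with failure probability $e^{-s}$.

*Step 1: one matrix.* Let $G\succeq0$ have diagonal entries at most $2$, and let $a_i$ be the columns of $G^{1/2}$. The numbers $l_i=a_i^{\mathrm T}(G+\mu)^{-1}a_i$ lie in $[0,2/\mu]$ and sum to $D(G)$. The matrix $\sum_{i\in I}a_ia_i^{\mathrm T}\preceq G$ has the same nonzero eigenvalues as $G[I]$. Hence $D(G[I])\ge\sum_{i\in I}l_i$.

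This last sum consists of $n$ independent nonnegative terms. Their means total $D(G)/2$, and their second moments total at most $D(G)/\mu$. By the lower-tail inequality for nonnegative variables, with probability at least $1-e^{-x}$,

$$D(G[I])\ge\frac{D(G)}2-\sqrt{\frac{2D(G)x}\mu}\ge\frac{D(G)}4-\frac{2x}\mu.\tag{5}$$

*Step 2: sparse combinations.* Put $h_0=\log(Nm)$. For each $J\ge1$, consider the matrices $J^{-1}\sum_{l\le J}\omega_lG_{j_l}$ with $\omega_l\in\{0,1/N,\dots,2\}$. There are at most $(m(2N+1))^J\le e^{2Jh_0}$ of them. With probability at least $1-e^{-s}$, inequality (5) holds for all of them and all $J$, with $x=3Jh_0+s$. Fix such an $I$.

*Step 3: an arbitrary mixture.* Fix $p$ with $D=D(G_p)>0$. Put

$$\eta_j=\operatorname{tr}\,G_j(G_p+\mu)^{-1},\qquad\omega(j)=\frac{2D}{D+\eta_j}\le2,\qquad J=\lceil D\rceil.$$

Since $\sum_jp_j\eta_j=D$, the numbers $p_j/\omega(j)$ form a probability vector. Draw $j_1,\dots,j_J$ independently from it, and let $G'=J^{-1}\sum_l\omega(j_l)G_{j_l}$. Then $\mathbb EG'=G_p$.

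The matrix $Z=(G_p+\mu)^{-1/2}G'(G_p+\mu)^{-1/2}$ is a sum of independent positive semidefinite matrices, each of trace at most $2D/J\le2$. Also $\mathbb EZ\preceq\mathrm{Id}$ and $\mathbb E\operatorname{tr}Z=D$. Hence

$$\mathbb E\operatorname{tr}Z^2\le2D+\operatorname{tr}\big((\mathbb EZ)^2\big)\le3D.$$

Using $z/(1+z)\ge z/2-(z+z^2)/16$ for $z\ge0$, we obtain

$$\mathbb ED(G')\ge\mathbb E\operatorname{tr}\,G'(G'+G_p+\mu)^{-1}=\mathbb E\operatorname{tr}\,Z(Z+1)^{-1}\ge D/4.$$

Round the weights $\omega(j_l)$ down to multiples of $1/N$. The result $G''\preceq G'$ is one of the matrices in Step 2. Since $\operatorname{tr}(G'-G'')\le1$, inequality (2) gives $D(G'')\ge D(G')-1/\mu$. Concavity, monotonicity and Step 2 now give

$$D(G_p[I])\ge\mathbb ED(G''[I])\ge\frac D{16}-\frac1{4\mu}-\frac{6(D+1)h_0+2s}\mu.$$

The claim follows from $\mu\ge192h_0$. ∎

### Proof of Theorems 1, 2 and 3

It suffices to prove Theorem 3. The bounds are trivial for $k>n$, because $R(f)\le M$. Rounding $k$ up lowers $k/(k-1)$, so we may restrict $k$ to powers of two in $[2,2n]$ at the cost of doubling $C$. Put $x=1/(8k)$ and

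$$\rho(\tau)=\sqrt{\frac{h\tau}n}+\frac{kh\sqrt{t\log n}}n+\frac{kMu}n.$$

*Step 1: two samples.* Let $S'$ be an independent copy of $S$, and mark its empirical quantities by a prime. We claim that, with probability at least $1-\delta/2$,

$$(1-x)\hat R'(f)\le(1+x)\hat R(f)+C\rho\big(\min\{\hat\tau_t(K),\hat\tau_t'(K)\}\big)\tag{6}$$

for all $k,t,K,f$ under consideration.

Swapping the points of $S$ and $S'$ in pairs preserves their joint law. We may therefore fix the $N$ points and let $I$ index $S$. In Case I, let $G_1$ be the Gram matrix of $K$. In Case II, let $G_1,\dots,G_m$ be the Gram matrices provided by Definition 2.

Apply Lemmas 4 and 5 for each $k$ and each power of two $d\in[1,2N]$, with $s=Cu$. There are $O(\log^2n)$ applications, so all of them succeed with probability at least $1-\delta/2$.

Take $K$ and $f\in\mathcal H_K$, and let $G$ be the Gram matrix of $K$. In Case II, move the mass at each $\theta$ to its representative. This gives a probability vector $p$ with $\|G-G_p\|_{\rm op}\le1/N$. In Case I the same holds trivially.

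The vector of values of $f$ lies in $\mathcal B(G)$. By comparing support functions, it equals $v+z$ with $v\in\mathcal B(G_p)$ and $\|z\|_2\le N^{-1/2}$. In particular $\|z\|_1\le1$, so replacing $f$ by $v$ changes any sum of losses by at most $1$.

By Weyl's inequality and (2), $D(G_p[I])\le1+t+n\hat\tau_t(K)/\mu$, and likewise for $I^c$. Write $\tau=\min\{\hat\tau_t(K),\hat\tau_t'(K)\}$, and let $d$ be the least power of two that is at least $\max\{1,D(G_p)\}$. Then $v\in V_d$, and Lemma 5 gives $\mu d\le C(\mu t+n\tau+s)$. Consequently,

$$W\le C\big(kh\sqrt{t\log n}+\sqrt{hn\tau}+\sqrt{hs}\big)\le Cn\rho(\tau),$$

where we used $\sqrt{hs}\le h+s$. Lemma 4 now gives (6).

*Step 2: removing the second sample.* For fixed $K$ and $t$, we have $\mathbb E\hat\tau_t'(K)\le\tau_t(K)$. Indeed, $\hat\tau_t'(K)$ is the least mean squared distance from the feature vectors to a subspace of dimension at most $t$, and the principal population eigenspace is one such subspace.

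Suppose that $S$ violates Theorem 3 at some $(k,t,K,f)$, and fix this choice. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ over $S'$, both

$$\hat\tau_t'(K)\le4\tau_t(K)\qquad\text{and}\qquad\hat R'(f)\ge R(f)-2\sqrt{\frac{MR(f)}n}\ge(1-x)R(f)-\frac{8kM}n.$$

If (6) also holds, then

$$(1-x)^2R(f)\le(1+x)\hat R(f)+C\rho\big(\min\{\tau_t(K),\hat\tau_t(K)\}\big).$$

Now $(1+x)/(1-x)^2\le1/(1-3x)\le k/(k-1)$ and $(1-x)^{-2}\le2$. So this contradicts the violation if the constant in the theorem is large enough. The probability of a violation is therefore at most twice the probability that (6) fails, and so at most $\delta$. ∎

### Proof of the Corollaries

*Corollary 1.* Suppose that $p$ has at most $J$ atoms. The operator of $K_p$ is the sum of an operator of rank at most $Jt$ and a positive operator of trace $\int\tau_t(K_\theta)\,\mathrm dp$. Hence $\tau_{Jt}(K_p)\le\int\tau_t(K_\theta)\,\mathrm dp$. Apply Theorem 2 with $Jt$ in place of $t$.

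For Gaussian kernels, partition $\Omega$ into $O(\log(2\theta_1/\theta_0))$ intervals, each contained in some $[a,2a]$. For every $z\ge0$, the function $\theta\mapsto e^{-\theta z}$ has modulus at most $1$ on the complex disc with center $3a/2$ and radius $3a/2$. By Cauchy's estimate, its Taylor polynomial of degree $r=\lceil\log_3n\rceil$ at that center has error at most $\sum_{j>r}3^{-j}\le1/(2n)$ on $[a,2a]$.

By Carathéodory's theorem, there is a probability measure $p'$ with at most $J$ atoms that agrees with $p$ in the moments of degree at most $r$ on every interval, and in the integral of $\tau_t(K_\theta)$. Then $\sup|K_p-K_{p'}|\le1/n$, so corresponding eigenvalues differ by at most $1/n$. Both traces equal $1$. Therefore

$$\tau_{Jt}(K_p)\le\int\tau_t(K_\theta)\,\mathrm dp+\frac{Jt}n.$$

In Theorem 2, the contribution of $Jt/n$ is absorbed by the principal term. ∎

*Corollary 2.* Integrating Theorem 3 over $\delta$ bounds $\mathbb ER(\hat f)$ by the expected minimum of the objective plus $CkM\log\log n/n$. Compare the minimum with the value at a fixed triple $(K,t,f)$. Then use $\mathbb E\hat R(f)=R(f)$, $\mathbb E\hat\tau_t(K)\le\tau_t(K)$ and Jensen's inequality. ∎

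### Proof of Theorem 4

In both constructions all labels are $+1$, so the loss is $(1-f)_+$. An extra point $o$ carries the mass not otherwise assigned.

*Part (ii).* Put $\nu=(k/16)^2\ge1$. Let $B$ be a power of two with $2Bb\nu\le n$, and let $(\chi_a(j))_{a,j\le B}$ be a Hadamard matrix. For $j\le B$ and $i\le b$, give each of the two points $(j,i,\pm)$ mass $\nu/n$. For $\xi\in\{\pm1\}^b$, define

$$\psi_{a,\xi}(j,i,\pm)=\pm\chi_a(j)\xi_i,\qquad\psi_{a,\xi}(o)=0.$$

The basic kernels are the constant $1$ and the kernels $\psi_{a,\xi}\otimes\psi_{a,\xi}$. There are at most $1+B2^b\le n2^b$ of them. Given $\xi^1,\dots,\xi^B$, put

$$K=\frac12+\frac1{2B}\sum_a\psi_{a,\xi^a}\otimes\psi_{a,\xi^a},\qquad g=\frac1B\sum_a\psi_{a,\xi^a},\qquad f=1-g.$$

The squared norm of $f$ for $K$ is at most $4$. The kernel $K$ has rank at most $B+1$, and $\tau_1(K)\le Bb\nu/n$. Write $g_{ji}=g(j,i,+)$. By orthogonality, $\sum_jg_{ji}^2=1$ for every $i$, so $\sum_{j,i}|g_{ji}|\le b\sqrt B$.

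Let $n_{ji}^\pm$ be the sample counts. Let $\varepsilon_{ji}$ be the sign of $n_{ji}^--n_{ji}^+$, with ties broken by fair coins. The law of the counts is invariant under exchanges within pairs. Hence the $\varepsilon_{ji}$ are independent fair signs, independent of the unordered pairs of counts. It follows that

$$\mathbb E[n_{ji}^\pm\mid\varepsilon]=\nu\mp\zeta\varepsilon_{ji},\qquad\text{where }\zeta=\tfrac12\mathbb E|n_{ji}^+-n_{ji}^-|.$$

The difference of the two counts has second moment $2\nu$ and fourth moment at most $2\nu+12\nu^2\le14\nu^2$. Hölder's inequality gives $\zeta\ge\sqrt{\nu/7}$.

Choose $\xi_i^a$ to be a sign of $\sum_j\chi_a(j)\varepsilon_{ji}$. Khintchine's inequality gives $\mathbb E\sum_{j,i}\varepsilon_{ji}g_{ji}\ge b\sqrt{B/2}$. The loss at $(j,i,\pm)$ is $(\pm g_{ji})_+$, and $g$ depends only on $\varepsilon$. Therefore

$$n\,\mathbb E\Big[R(f)-\frac k{k-1}\hat R(f)\Big]=\mathbb E\sum_{j,i}\frac{k\zeta\varepsilon_{ji}g_{ji}-\nu|g_{ji}|}{k-1}\ge b\sqrt{B\nu}\Big(\frac1{\sqrt{14}}-\frac1{15}\Big)\ge\frac{b\sqrt{B\nu}}6.\tag{7}$$

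Take $B$ to be the largest power of two not exceeding $\max\{t-1,\ n\tau/(2b\nu)\}$. The mass constraint holds. Either $K$ has rank at most $t$ or $\tau_1(K)\le\tau$, so $\tau_t(K)\le\tau$. Now (7) proves (ii).

For $b=1$, the kernel $K$ does not depend on the signs $\xi^a$. This gives the counterexample to (1), and the term $\sqrt{\tau/n}$ in (i). Its nonzero eigenvalues are $1/2$ and $\nu/n$, the latter with multiplicity $B$. For $k=16$ and large $n$, we can take $B\asymp n^{1/\alpha}$ so that $\lambda_j\le j^{-\alpha}$ for all $j$. Then (7) gives a gap of order $n^{-1+1/(2\alpha)}$.

*Part (i).* It remains to obtain the second term, since we can then take the better of the two examples. As in the margin lower bounds of Grønlund, Kamma, and Larsen (2020), the logarithm comes from points that are underrepresented in the sample. Put

$$b=\min\Big\{t-1,\Big\lceil\log\frac n{k^2t}\Big\rceil\Big\},\quad B=\Big\lfloor\frac{t-1}b\Big\rfloor,\quad U=\lfloor e^{b/16}\rfloor,\quad\nu=\frac{k^2}4\Big(3+\frac b{144}\Big).$$

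By Hoeffding's inequality for random sign vectors, there are unit vectors $z_1,\dots,z_U\in\mathbb R^b$ with pairwise inner products at most $1/2$. For $j\le B$ and $i\le U$, give the point $(j,i)$ mass $\nu/n$. The total mass is at most $e^{b/16}k^2t/n\le e^{1/16}(k^2t/n)^{15/16}$, which is at most $1/2$ for small $c$. Define

$$\Phi(j,i)=\frac{(1,\ e_j\otimes z_i)}{\sqrt2},\qquad\Phi(o)=\frac{(1,\ 0)}{\sqrt2},$$

where $e_1,\dots,e_B$ is the standard basis of $\mathbb R^B$. The kernel has diagonal at most $1$ and rank at most $1+Bb\le t$.

Call a point *deficient* if its count is at most $(1-2/k)\nu$. We use the reverse Chernoff bound of Klein and Young (2015): if $Z$ is binomial with mean $\nu$ and success probability at most $1/2$, and if $0<\epsilon\le1/2$ and $\epsilon^2\nu\ge3$, then $\Pr(Z\le(1-\epsilon)\nu)\ge e^{-9\epsilon^2\nu}$.

With $\epsilon=2/k$, each point is deficient with probability at least $e^{-27-b/16}\ge e^{-27}/(2U)$. Multinomial counts are negatively associated. Hence each block $\{j\}\times\{1,\dots,U\}$ contains a deficient point with probability at least $1-\exp(-e^{-27}/2)$.

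In every block that has a deficient point, select one, say $(j,i_j)$. Put $\gamma=B^{-1/2}$. Define $f(j,i)=1+\gamma/2-\gamma\langle z_{i_j},z_i\rangle$ on these blocks, and $f=1+\gamma/2$ elsewhere. The squared norm of $f$ is at most $2(3/2)^2+2<9$. Its loss is $\gamma/2$ at the selected points and zero elsewhere.

Each selected point contributes at least $\gamma\nu/(2n(k-1))$ to $R(f)-\frac k{k-1}\hat R(f)$. The expected gap is therefore at least

$$\frac{c\sqrt B\,kb}n\ge\frac{ck\sqrt{tb}}n,$$

which proves (i). ∎
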